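# The Small-Noise Safety Exponent of Stable Stochastic Cyber-Physical Systems under Arbitrary Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study for how long a detector can keep a stochastic cyber-physical system safe from an attacker who reads all its measurements and replaces them in any causal way. The system may be non-linear, partially observed and non-Gaussian. We assume that it is smooth, Lipschitz and globally exponentially stable with and without feedback, with additive measurement noise, and we let the noise level $\varepsilon$ tend to zero. For all but countably many safety thresholds, we show that the longest horizon which can be protected is $e^{(V+o(1))/\varepsilon}$, and we give a variational formula for $V$. Below this exponent, one explicit detector works against every attack. Above it, an attack with exactly nominal output statistics causes a failure. We also find the exponents of two simpler methods. That of fixed-length sliding-window alarms can be as small as $V/2$. That of tests on the joint statistics of a few samples, which we obtain for contractive systems with white nominal output, can be much smaller.

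## I. Introduction

In a cyber-physical system (CPS), measurements reach the controller through a network. Whoever takes over this network can steer the plant by reporting false data. A detector is useful only if it raises an alarm before the plant reaches a dangerous state.

For noiseless linear systems, undetectable attacks were characterized in [2]. With noise, most of the theory concerns linear plants. The works [3], [4] bound the errors which can be caused without crossing a residual threshold. The works [5], [6] study the mean square error caused by statistically stealthy attacks, and [7], [8] are recent contributions to the design of such attacks. In [9], the probability of leaving a safe region is bounded over a fixed horizon, for given families of attacks.

Marelli, Sui, Fu and Lu [1] posed the problem for general systems, arbitrary causal attacks and a single realization. They proposed to check the joint statistics of blocks of samples, and gave attacks which escape tests for uncorrelation and pairwise independence. Their work leaves open what such a test guarantees about the plant, and what the best possible detector guarantees.

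In this work we answer the second question for stable non-linear systems with small noise, and the first for those which are also contractive and have white nominal output. Any detector can be defeated once the horizon exceeds $e^{(V+o(1))/\varepsilon}$, and one detector protects the plant up to that horizon (Theorem 1). The exponent $V$ is the least value, over all ways of reaching the unsafe set, of

$$\text{noise energy}\;+\;\max_t\,\big[\text{implausibility of the reports up to }t\;-\;\text{implausibility of the true measurements up to }t\big].$$

Thus an attacker can pay for an unlikely report with an unlikely measurement, but only with one which it has already seen. The optimal detector does not depend on the horizon or the unsafe set. For a white nominal output it updates only two statistics. To our knowledge, no matching bounds over all detectors and all causal sensor attacks were known for the time to failure, even for linear Gaussian systems.

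We then find the exponents of sliding-window alarms (Theorem 2) and of the block and pairwise tests of [1] (Theorem 3). All results concern exponents only. We do not treat watermarks or trusted sensors.

Several ingredients are classical. Without attacks, the problem is the exit problem of [10], [11]. Implausibility is Mortensen's minimum energy [12]. Our detector sums over time a statistic of Shiryaev–Roberts type [13], [14], and is calibrated as an average of e-values [15]. Our attack is a causal coupling in the sense of [16], built like a maximal coupling. Large deviations for couplings without causality are studied in [17]. The correction of marginals in Theorem 3 uses Hoeffding's decomposition in the spirit of [18], and tails of sums under limited independence are studied in [19].

Sections II and III give the notation and the problem. Sections IV and V define the exponent and the detector. Section VI proves the main result and specializes it to linear Gaussian systems. Section VII treats the simpler tests, Section VIII gives an example, and Section IX concludes.

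## II. Preliminaries

**Notation 1.** We write $|\cdot|$ for the Euclidean norm, $z_S=(z_s)_{s\in S}$, and $V(b-)$ for a left limit. Limits and $o(1)$ terms refer to $\varepsilon\to0$. Constants do not depend on $\varepsilon$.

**Definition 1.** An *energy function* is a locally Lipschitz function $\psi\ge0$ on a Euclidean space which vanishes only at $0$ and satisfies $\liminf_{|w|\to\infty}\psi(w)/|w|>0$. Its noise density is $\mu_\psi=e^{-\psi/\varepsilon}/Z_\psi$.

A quadratic $\psi$ gives Gaussian noise with covariance proportional to $\varepsilon$. The following facts are elementary. We have $\varepsilon\log Z_\psi\to0$. If $w\sim\mu_\psi$, then $\mathbb E|w|\to0$ and $\mathbb Ee^{\theta|w|/\varepsilon}\le e^{C/\varepsilon}$ for some $\theta,C>0$. Finally, a fixed number of independent noise samples has total energy above $a$ with probability at most $e^{-(a-o(1))/\varepsilon}$.

## III. Problem description

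Consider the system

$$x_{t+1}=f(x_t,z_t,w_t),\qquad y_t=g(x_t)+v_t,\qquad t\in\mathbb Z. \tag{1}$$

The state $x_t$ contains the plant, estimator and controller states. The true measurement is $y_t\in\mathbb R^D$, and $z_t$ is the *report* delivered to the controller. The noises $w_t\sim\mu_\psi$ and $v_t\sim\mu_\chi$ are independent of each other and of the past, where $\psi,\chi$ are energy functions. The system is *nominal* when $z=y$.

**Assumption 1.** The maps $f,g$ are continuously differentiable, globally Lipschitz, and vanish at the origin. The origin is globally exponentially stable for both $x\mapsto f(x,g(x),0)$ and $x\mapsto f(x,0,0)$.

The second map describes the system when the attacker cuts the loop.

We fix a stationary nominal regime and denote its law by $\mathbb P_\star$. One exists by Lemma 1 below and the Krylov–Bogolyubov theorem. The system is in this regime for $t\le0$. For $t\ge1$, an *attack* chooses $z_t$ as a measurable function of $(y_s)_{s\le t}$ and of independent private randomness. A *detector* decides at each $t\ge1$, from $(z_s)_{s\le t}$, whether to raise an alarm. Both know the model and may depend on $\varepsilon$.

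**Definition 2.** An attack is *perfectly stealthy* if the whole process $z$ has its nominal law.

**Definition 3.** Fix a continuous function $c$ of the state and a threshold $b>c(0)$. A *failure* occurs at time $t\ge1$ if $c(x_{t+1})>b$. It is *undetected* if no alarm is raised at times $1,\dots,t$.

**Problem 1.** Let $\alpha\in(0,1)$, $\tau>0$ and $T=\lfloor e^{\tau/\varepsilon}\rfloor$. For which $\tau$ is there a detector, with false alarm probability at most $\alpha$ on $[1,T]$, such that the probability of an undetected failure in $[1,T]$ tends to zero uniformly over attacks?

*Remark 1.* We do not use [1, Th. 1]. With the definition of asymptotic stealthiness given there, its "if" part fails. A fixed typical record has nominal block frequencies, yet the countable set of its shifts has nominal probability zero.

## IV. The safety exponent

For an initial state $\xi$ and records $y,z$, let

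$$E_t^\xi(y|z)=\min_{w'}\sum_{s=1}^t\big[\psi(w'_s)+\chi(y_s-g(x'_s))\big],\qquad x'_1=\xi,\quad x'_{s+1}=f(x'_s,z_s,w'_s),$$

with $E_0^\xi=0$. This is the least noise energy which explains $y$ when the controller receives $z$. It is continuous in $(\xi,y,z)$ and non-decreasing in $t$. An explanation for $E^\xi_t(z|z)$ is a nominal trajectory with output $z$.

Prepending zeros to both records cannot increase the energy needed from $\xi=0$. We let $E_t(y|z)$ be the limit as the number of prepended zeros grows. Thus $E_t(y|z)\le E^0_t(y|z)$.

**Definition 4.** A *scenario* is a deterministic sequence $(w_s,v_s,z_s)_{s=1}^n$, of any length $n$, with $x,y$ given by (1) and $x_1=0$. Its *noise energy* and *cost* are

$$I=\sum_{s=1}^n[\psi(w_s)+\chi(v_s)],\qquad J=I+\max_{0\le t\le n}\big[E_t(z|z)-E_t(y|z)\big]. \tag{2}$$

The *safety exponent* is

$$V(b)=\inf\{J:\ c(x_{n+1})>b\}.$$

Since $V$ is non-decreasing, $V(b-)=V(b)$ for all but countably many $b$. If $z=y$, then $J=I$ is the usual Freidlin–Wentzell action.

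## V. Attack detection algorithm

Let $\mathcal H$ be a shift-invariant family of finite subsets of $\mathbb Z$ which contains the singletons. Let $p_S$ be the nominal density of $z_S$. Let $q$ be the probability density on $\mathbb R^D$ proportional to $(1+|z|)^{-D-1}$.

**Algorithm 1.** At time $t$, compute

$$\varphi_t=\sum_{S\in\mathcal H,\ \max S=t}2^{-1-2(t-\min S)}\,\frac{\prod_{s\in S}q(z_s)}{p_S(z_S)}. \tag{3}$$

Raise an alarm if $\sum_{s=1}^t\varphi_s>4t(1+\log_2t)^2/\alpha$.

Unless stated otherwise, $\mathcal H$ is the family of all intervals. If the nominal output is i.i.d. with density $p$, then $\varphi_t=(\tfrac12+\tfrac14\varphi_{t-1})\,q(z_t)/p(z_t)$.

**Proposition 1.** *If $z_S$ has its nominal law for every $S\in\mathcal H$, the probability that Algorithm 1 ever raises an alarm is less than $\alpha$.*

*Proof.* At most $2^j$ sets have maximum $t$ and minimum $t-j$, so $\mathbb E\varphi_t\le1$. By Markov's inequality, an alarm in $[2^j,2^{j+1})$ has probability at most $\alpha/(2(1+j)^2)$. Sum over $j\ge0$. ∎

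## VI. A sharp condition for safe operation

### A. The general case

**Theorem 1.** *Let Assumption 1 hold.*

*(a) If $\tau<V(b-)$, then with Algorithm 1 the probability of an undetected failure in $[1,T]$ tends to zero, uniformly over all attacks.*

*(b) If $\tau>V(b)$, there are perfectly stealthy attacks which cause a failure in $[1,T]$ with probability tending to one. Hence every detector with false alarm probability at most $\alpha$ suffers an undetected failure with probability at least $1-\alpha-o(1)$.*

The proof uses three lemmas, all under Assumption 1.

**Lemma 1.** *There are $C$, $\rho\in(0,1)$ and $\eta_0>0$ with the following properties.*

*(a) For $s\le t$,*

$$|x_t|\le C\rho^{t-s}|x_s|+C\sum_{u=s}^{t-1}\rho^{t-u}(|z_u|+|w_u|).$$

*For nominal trajectories this also holds with $v_u$ in place of $z_u$.*

*(b) Call a sequence $M$-tame if its terms are bounded by $M$ and at most $M$ of them exceed $\eta_0$ in norm. Let $|x_1|,|x'_1|\le M$, and let $x,x'$ be driven by the same $M$-tame $z$ and by $M$-tame $w,w'$. Then, for $1\le s\le t$,*

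$$|x_t-x'_t|\le C_M\Big(\rho^{t-s}|x_s-x'_s|+\sum_{u=s}^{t-1}\rho^{t-u}|w_u-w'_u|\Big).$$

*Proof.* (a) Choose $j$ such that $j$ steps without inputs halve the norm of any state. By the Lipschitz property, inputs change the outcome of these steps by at most a constant times the sum of their norms. Iterate.

(b) Exponential stability implies that $\partial_xf(0,0,0)$ has spectral radius below one. So, in a suitable norm, $f(\cdot,z,w)$ is a uniform contraction on a ball around the origin, for all small $z,w$. Take $\eta_0$ small. By (a), there are only boundedly many times, in terms of $M$, at which an input exceeds $\eta_0$ or one of the states is outside this ball. Use the Lipschitz constant at those times and the contraction at all others. ∎

A noise sequence of bounded energy is tame, with a constant independent of its length. By (a), so is the nominal output which it produces from a bounded initial state.

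The next lemma shows that a long quiet beginning makes the initial state irrelevant.

**Lemma 2.** *Given $M$ and $\delta>0$, there is $\eta>0$ such that the following holds for all large $\ell$. Let $y,y',z$ have length $n\ge\ell$, with $z$ being $M$-tame, and suppose that*

$$|\xi|,|\xi'|\le M,\qquad |y_s-y'_s|\le M\rho^s,\qquad E^\xi_\ell(y|z)\le\eta.$$

*Then $E^\xi_t(y|z)\le E^{\xi'}_t(y'|z)+\delta$ for every $t\le n$ with $E^{\xi'}_t(y'|z)\le M$.*

*Proof.* Take $\eta\le\min(1,\delta/2)$, an integer $j$, and $\ell\ge j\lceil M/\eta\rceil$. The case $t\le\ell$ is immediate. For $t>\ell$, let $w$ attain $E^\xi_\ell(y|z)$ and let $w'$ attain $E^{\xi'}_t(y'|z)$.

Some run of $j$ times in $[1,\ell]$ carries at most $\eta$ of the energy of $w'$. Let $r\ge j$ be its last time. On this run $|w_s|,|w'_s|\le a(\eta)$, where $a(\eta)\to0$ as $\eta\to0$.

Explain $y$ from $\xi$ by using $w$ up to time $r$ and $w'$ afterwards. By Lemma 1, for $s>r$ the resulting state is within $C'\rho^{s-r}(\rho^j+a(\eta))$ of the state explaining $y'$, with $C'$ depending only on $M$. A bound of the same form holds for the two measurement noises. These are bounded, and $\chi$ is locally Lipschitz. Hence

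$$E^\xi_t(y|z)\le\eta+E^{\xi'}_t(y'|z)+C''(\rho^j+a(\eta)).$$

Choose $j$ large and $\eta$ small. ∎

With $x_1=\xi$ and $x$ given by (1), define

$$p^\xi_t(y|z)=\int\prod_{s=1}^t\mu_\psi(w_s)\,\mu_\chi(y_s-g(x_s))\,dw.$$

If $z$ is a causal function of $y$, this is the density of $y_1,\dots,y_t$. In particular, the nominal density of $t$ consecutive reports is $\mathbb E_\star\,p_t^{x_1}(z|z)$, the expectation being over $x_1$.

**Lemma 3.** *(a) For fixed $t$, $\varepsilon\log p^\xi_t(y|z)\to-E^\xi_t(y|z)$ uniformly on bounded sets, and $\sup p^\xi_t\le e^{o(1)/\varepsilon}$.*

*(b) There are $C,\theta>0$ such that, for small $\varepsilon$, $p_{\{1\}}(z)\le e^{(C-\theta|z|)/\varepsilon}$. Moreover, if each $z_s$, $s<t$, has its nominal law, then*

$$\mathbb P(|x_t|>r)\le e^{(C-\theta r)/\varepsilon}\quad\text{for all }r,\qquad \mathbb E|x_t|=o(1),$$

*uniformly in $t$ and in the attack.*

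*Proof.* (a) This is Laplace's method. Let $F(w)$ be the sum minimized in $E^\xi_t$. For the lower bound, integrate over a small ball around a minimizer. For the upper bound, use $e^{-F/\varepsilon}\le e^{-(1/\varepsilon-1)\min F}e^{-F}$. The global bound follows from $\mu_\chi\le1/Z_\chi$.

(b) Let $s\to-\infty$ in Lemma 1(a). The nominal $|x_t|$ and $|y_t|$ are then bounded by a constant times a convex combination of noise norms. So they have means $o(1)$ and, by Jensen's inequality, exponential moments as in Section II. The bound on $p_{\{1\}}$ follows because $\chi(z-g(x))\ge\theta|z|-\theta|g(x)|-C$ for small $\theta$. Under attack, repeat the argument with the inputs $z,w$. It uses only their one-sample laws. ∎

**Proof of Theorem 1(a).** Choose $b'<b$ and $\delta\in(0,1/4)$ with $\tau+8\delta<V(b')$. By Lemma 3(b), choose $R_0$ such that, for small $\varepsilon$,

$$\mathbb P_\star(|x_1|>R_0)\le e^{-(\tau+1)/\varepsilon},\qquad \frac{q(z)}{2p_{\{1\}}(z)}>e^{(\tau+1)/\varepsilon}\quad\text{for }|z|>R_0.$$

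An integer $m$ will be fixed in Step 2, and $\varepsilon$ is taken small depending on $m$.

*Step 1) Without an alarm, the reports are plausible.* Whatever the attack, the following hold with probability tending to one:

- $|x_{1-m}|\le R_0$;
- $\sum_{s=1-m}^0\varphi_s\le T$;
- any $m$ consecutive noise samples in $[1-m,T]$ have energy at most $\tau+\delta$.

Assume these, and let an undetected failure occur at $t_0\le T$. Then the event

$$G_u=\Big\{\sum_{s=1-m}^u\varphi_s\le e^{(\tau+\delta)/\varepsilon}\Big\}$$

holds for all $u\le t_0$. Hence $|z_s|\le R_0$ on $[1-m,t_0]$. By Lemma 1(a), the states and outputs from time $1-m$ up to the failure are bounded independently of $m$.

Take $t\le m$ consecutive reports in this range, ending at time $u$, and renumber them from $1$. We bound their nominal density by Lemma 3(a), treating separately the initial states with norm above $R_0$. This gives the bound

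$$\exp\Big(-\Big[\min\Big\{\tau+1,\ \min_{|\xi'|\le R_0}E^{\xi'}_t(z|z)\Big\}-o(1)\Big]\big/\varepsilon\Big).$$

By (3), $\varphi_u$ is at least a constant divided by that density. Since $G_u$ holds,

$$\min_{|\xi'|\le R_0}E_t^{\xi'}(z|z)\le\varepsilon\log\varphi_u+\delta\le\tau+2\delta. \tag{4}$$

*Step 2) The failure yields a scenario.* Apply (4) to the window formed by the last $m$ reports up to $t_0$. They are the output of a nominal trajectory with bounded energy and bounded initial state, so they are tame. By Lemma 1 we can fix $M\ge\max(R_0,\tau+1)$, independent of $m$, such that:

- in the window, states and outputs are bounded by $M$, and reports and noises are $M$-tame;
- resetting the state to zero at a time of the window changes the $s$-th output from then on by at most $M\rho^s$;
- every state reached from the origin with zero reports and noise energy at most $\tau+1$ has norm at most $M$.

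Take $\eta,\ell$ from Lemma 2. Enlarge $\ell$ so that a reset at least $\ell$ steps before time $t_0+1$ leaves $c(x_{t_0+1})>b'$.

Given $j$ and $\eta'\le\eta$, a long enough window contains $j+\ell$ consecutive times on which both the true noise and the noise explaining the reports have energy at most $\eta'$. By Lemma 1(a), the reports at the last $\ell$ of these times are arbitrarily small if $j$ is large and $\eta'$ is small. Fix $j,\eta'$, and then $m$, so that these reports satisfy $E^0_\ell(z|z)\le\eta$.

Let $r+1$ be the first of these $\ell$ times. Put $n=t_0-r$ and $\xi=x_{r+1}$, and renumber $r+1,\dots,t_0$ as $1,\dots,n$. The actual noises and reports, applied from the origin, form a scenario which ends with $c>b'$. Let $y^\circ$ be its output, and $I\le\tau+\delta$ its noise energy.

Lemma 2 with $y=y'=z$, together with (4), gives

$$E_t(z|z)\le E^0_t(z|z)\le\varepsilon\log\varphi_{r+t}+2\delta,\qquad1\le t\le n. \tag{5}$$

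Next, $E_t(y^\circ|z)\le I$. So an explanation within $\delta$ of this infimum has a state $\xi'$ at time $1$ with $|\xi'|\le M$. Also $E^\xi_\ell(y|z)\le\eta$, because the true noise explains $y$. Lemma 2 gives

$$E^\xi_t(y|z)\le E^{\xi'}_t(y^\circ|z)+\delta\le E_t(y^\circ|z)+2\delta. \tag{6}$$

The scenario has cost above $\tau+8\delta$. By (2), (5) and (6), some $t\in\{0,\dots,n\}$ satisfies

$$I-E^\xi_t(y|z)+\varepsilon\log\Phi>\tau+4\delta, \tag{7}$$

where $\Phi=\varphi_{r+t}$ if $t\ge1$, and $\Phi=1$ if $t=0$.

*Step 3) Such windows are rare.* Fix deterministic $r$ and $t\le n\le m$. Let $B_{r,n,t}$ be the event that (7) and $G_{r+t}$ hold, and that $\xi$ and the values of $w,y,z$ at times $r+1,\dots,r+n$ are bounded by $M$.

Condition on the attacker's randomness and on the whole history up to and including $x_{r+1}$. The reports are now causal functions of $y$, and $(w_s,y_s)_{s=1}^n$ has density $(Z_\psi Z_\chi)^{-n}e^{-I/\varepsilon}$. On $B_{r,n,t}$, by (7) and Lemma 3(a), this density is at most

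$$e^{-(\tau+4\delta-o(1))/\varepsilon}\;\Phi\,\mathbf 1_{G_{r+t}}\;p^\xi_t(y|z).$$

This expression depends only on $y_1,\dots,y_t$, and its last factor is their conditional density. The other variables range over a bounded set. Integrating, we get

$$\mathbb P(B_{r,n,t})\le e^{-(\tau+3\delta)/\varepsilon}\,\mathbb E\big[\Phi\,\mathbf 1_{G_{r+t}}\big].$$

For fixed $t$, the sum of $\Phi\mathbf 1_{G_{r+t}}$ over $1-m\le r<T$ is at most $e^{(\tau+\delta)/\varepsilon}$ on every realization. For $t\ge1$ this follows from the definition of $G_u$, and for $t=0$ from the number of terms. Hence the union of all the events $B_{r,n,t}$ has probability at most $(m+1)^2e^{-2\delta/\varepsilon}$, which tends to zero. ∎

**Proof of Theorem 1(b).** Fix a scenario, marked by asterisks, with $c(x^*_{n+1})>b$, and $\delta>0$ with $J+10\delta<\tau$. Put

$$E^*_t=E_t(y^*|z^*),\qquad N^*_t=E_t(z^*|z^*),\qquad \Delta=\max_{0\le t\le n}(N^*_t-E^*_t),$$

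so that $J=I+\Delta$. We split time into trials $r+1,\dots,r+n$, with $r$ a multiple of $n$. In each trial the attacker occasionally plays $z^*$, and continues only while the measurements follow $y^*$.

*Step 1) Preparation.* Choose $M\ge I+1$ such that $z^*$ is $M$-tame and Lemma 3(b) gives $\mathbb P(|x_t|>M)\le e^{-2(I+1)/\varepsilon}$. Prepending zeros to the scenario does not change its cost. By Lemma 2 and the definition of $E_t$, we may prepend enough of them to have

$$E^\xi_t(y^*|z^*)\ge E^*_t-\delta\quad(|\xi|\le M),\qquad E^0_t(z^*|z^*)\le N^*_t+\delta.$$

Let $Y_t$ be the set of records with $|y_s-y^*_s|\le\eta$ for $s\le t$. Let $\mathcal Z_t$ be the analogous set around $z^*$, with radius $\eta'$. By continuity, choose $\eta$ and then $\eta'$ so that:

- $E^\xi_t(y|z)\ge E^*_t-2\delta$ for $|\xi|\le M$, $y\in Y_t$ and $z\in\mathcal Z_t$;
- $E^\xi_t(z|z)\le N^*_t+2\delta$ for $|\xi|\le\eta'$ and $z\in\mathcal Z_t$;
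- if the initial state, reports and noises are within $\eta'$ of the scenario, then $y\in Y_n$, the noise energy is at most $I+\delta$, and $c(x_{n+1})>b$.

Let $\mathbb Q$ be the nominal law of $z$. Let $Q_t$ be its conditional density for the first $t$ reports of a trial, given all earlier reports. We use only two properties of $\mathbb Q$.

(Q1) It is nominal up to time $0$, and each single sample has its nominal law.

(Q2) With probability $1-o(1)$, uniformly in $r$, we have $Q_t\ge e^{-(N^*_t+3\delta)/\varepsilon}$ on $\mathcal Z_t$ for all $t\le n$.

To see (Q2), note that by Lemma 3(b) the nominal conditional probability of $|x_{r+1}|\le\eta'$ is at least $1/2$, with probability $1-o(1)$. Then apply Lemma 3(a).

*Step 2) The attack.* Suppose that the attack is defined up to time $r$, with reports distributed according to $\mathbb Q$. Let $\pi$ be the conditional law, under this attack, of $x_{r+1}$ given $(z_s)_{s\le r}$. Let $u_s$ be the uniform density on the ball of radius $\eta'$ around $z^*_s$. Numbering the times of the trial from $1$, put

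$$\gamma=e^{-(\Delta+7\delta)/\varepsilon},\qquad a_t(z_1,\dots,z_t)=\gamma\prod_{s\le t}u_s(z_s)\int\!\!\int_{Y_t}p^\xi_t(y|z)\,dy\,\pi(d\xi).$$

Call the trial *allowed* if $a_t\le Q_t$ almost everywhere for all $t\le n$. This depends only on earlier reports. If it is not allowed, the attacker draws the reports from $Q_n$.

If it is allowed, the attacker tosses a coin with probability $\gamma$ of heads. It is *active* at step $t$ if the coin shows heads and $(y_1,\dots,y_t)\in Y_t$. When active, it draws $z_t$ from $u_t$. Otherwise it draws $z_t$ from the density proportional to $(Q_t-a_t)(z_1,\dots,z_{t-1},\cdot)$. This rule is causal.

We check by induction that the reports have density $Q_t$. Suppose that the first $t-1$ have density $Q_{t-1}$. The part of this density on which the attacker is active at step $t$ is $\int a_t\,dz_t$. The remaining part is therefore $\int(Q_t-a_t)\,dz_t$. After $z_t$ is drawn, the two parts become $a_t$ and $Q_t-a_t$, whose sum is $Q_t$. Hence $z$ has exactly the law $\mathbb Q$.

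*Step 3) The attack succeeds.* By (Q1) and Markov's inequality, $\pi(|\xi|>M)\le e^{-(I+1)/\varepsilon}$ with probability $1-o(1)$. In that case, Lemma 3(a) and $E^*_t\le I$ give

$$a_t\le\gamma\,e^{-(E^*_t-3\delta)/\varepsilon}\le e^{-(N^*_t+4\delta)/\varepsilon}.$$

Also, $a_t$ vanishes outside $\mathcal Z_t$. Call a trial *favourable* if it is allowed and $|x_{r+1}|\le\eta'$. By (Q2) and Lemma 3(b), this has probability $1-o(1)$, uniformly in $r$. So, with probability tending to one, at least half of the $\lfloor T/n\rfloor$ trials are favourable.

Given the past, a favourable trial ends in failure if the coin shows heads and the noises stay within $\eta'$ of the scenario. This has probability at least

$$\gamma\,e^{-(I+2\delta)/\varepsilon}=e^{-(J+9\delta)/\varepsilon}.$$

The probability that $\lfloor T/2n\rfloor$ favourable trials pass without a failure is thus at most $(1-e^{-(J+9\delta)/\varepsilon})^{\lfloor T/2n\rfloor}$, which tends to zero. ∎

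### B. The stationary linear Gaussian case

Consider a plant with matrices $A,B,C$ and Gaussian noises with covariances $\varepsilon Q,\varepsilon R>0$. It has a steady-state Kalman predictor with state $\hat x_t$, gain $K$ and innovation covariance $\varepsilon\Gamma$, and its control input is $F\hat x_t$. Let $A$ and $A+BF$ be stable. As in [1], we take the true and reported residuals as $y$ and $z$. With $e_t$ the estimation error,

$$e_{t+1}=Ae_t-Kz_t+w_t,\qquad\hat x_{t+1}=(A+BF)\hat x_t+Kz_t,\qquad y_t=Ce_t+v_t.$$

This has the form (1), and the nominal output is i.i.d. $\mathcal N(0,\varepsilon\Gamma)$. Put $\check z_t=\Gamma^{-1/2}z_t$, and define the normalized true innovation $\nu_t$ by

$$\tilde e_{t+1}=(A-KC)\tilde e_t+w_t-Kv_t,\qquad\nu_t=\Gamma^{-1/2}(C\tilde e_t+v_t).$$

Let $c$ be linear. We can write

$$c(x_{n+1})=\sigma_0\,\omega+\sum_{j\ge0}\big(h_j^\top\nu_{n-j}+d_j^\top\check z_{n-j}\big),$$

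where $\omega$ is a linear functional of the noises, has variance $\varepsilon$, and is uncorrelated with $(\nu_s)_{s\le n}$.

**Corollary 1.** *For this system $V(b)=b^2/(2\sigma^2)$, where, with the convention $0/0=0$,*

$$\sigma^2=\sigma_0^2+\min_{1\ge\lambda_0\ge\lambda_1\ge\dots\ge0}\ \sum_{j\ge0}\Big(\frac{|h_j|^2}{\lambda_j}+\frac{|d_j|^2}{1-\lambda_j}\Big). \tag{8}$$

*Proof.* Step 1) We use the least-squares reading of the Kalman filter [20]. Normalize the noises so that $2I$ is their squared $\ell^2$ norm. Since the innovations are white, the components of the $\nu_s$ are orthonormal functionals of the noises.

Given $z$, the records $y$ and $\nu$ determine each other causally, and $y=z$ corresponds to $\nu=\check z$. Hence

$$2E_t(y|z)=\sum_{s\le t}|\nu_s|^2,\qquad2E_t(z|z)=\sum_{s\le t}|\check z_s|^2.$$

Here the minimum-norm noise in $\ell^2$ is approximated by setting $w$ to zero in the remote past and adjusting $v$, which is possible since $A$ is stable.

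Step 2) Scenarios are dense in $\ell^2$, where $J$ and $c(x_{n+1})$ are continuous. Noise components orthogonal to $\omega$ and $\nu$ only add cost. By homogeneity, $V(b)=b^2/(2\sigma^2)$, where $\sigma$ is the supremum of $c(x_{n+1})$ subject to

$$\omega^2+\sum_{j<i}|\nu_{n-j}|^2+\sum_{j\ge i}|\check z_{n-j}|^2\le1,\qquad i=0,1,\dots,\infty.$$

Step 3) Average these constraints over a random $i$ with $\Pr(i>j)=\lambda_j$. The Cauchy–Schwarz inequality then gives "$\le$" in (8). If only finitely many lags are used, Lagrange duality gives equality, because the origin is strictly feasible. Let the number of lags grow and take a pointwise convergent subsequence of the minimizers $\lambda$. Fatou's lemma gives "$\ge$". ∎

## VII. Attacks which escape simpler tests

### A. Checking a sliding window

A *window detector* raises an alarm at time $t$ when $(z_{t-m+1},\dots,z_t)$ lies in a set $\Omega_\varepsilon$ of nominal probability at most $\alpha/T$. The length $m$ is arbitrary but does not depend on $\varepsilon$. With this calibration, the $\chi^2$ detector and Algorithm 1 of [1] are examples. Let

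$$W(b)=\inf\big\{\max\{I,\,E_n(z|z)\}:\ c(x_{n+1})>b\big\}.$$

**Theorem 2.** *Let Assumption 1 hold.*

*(a) If $\tau<W(b-)$, some window detector makes the probability of an undetected failure in $[1,T]$ tend to zero, uniformly over attacks.*

*(b) If $\tau>W(b)$, then against every window detector some attack makes this probability tend to one.*

*Proof.* (a) Choose $b'<b$ and $\delta\in(0,1/4)$ with $\tau+8\delta<W(b')$. Keep only intervals of length at most $m$ in (3), and raise an alarm when $\varphi_t>T/\alpha$. The derivation of (5) used only these intervals and the bound $\varphi_u\le e^{(\tau+\delta)/\varepsilon}$. So, outside an event of probability $o(1)$, an undetected failure yields a scenario with $c>b'$, $I\le\tau+\delta$ and $E_n(z|z)\le\tau+3\delta$. This contradicts the choice of $\delta$.

(b) Take a scenario with $c(x^*_{n+1})>b$ and $\max\{I,N\}+5\delta<\tau$, where $N=E_n(z^*|z^*)$. Prepend at least $m$ zeros, so that $E^0_n(z^*|z^*)\le N+\delta$. Continue the minimizing nominal trajectory without noise until a large time $n'$, and call its output $z^\circ$. The record formed by $z^\circ$ followed by $m$ zeros can be explained from the origin with energy at most $N+2\delta$.

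The attacker draws, once, $n'$ independent samples, uniform on small balls around the terms of $z^\circ$. It then sends them periodically.

Compare this with a process which is nominal up to time $0$ and then has $n'+m$ independent uniform samples around the extended record. As in (Q2), outside a set of pasts of probability $o(1)$, its law is at most $e^{(N+4\delta)/\varepsilon}$ times the nominal one. So each of its windows ending at times $1,\dots,n'+m$ lies in $\Omega_\varepsilon$ with probability $o(1)$. The corresponding windows of the attack have the same laws, because $z^\circ$ begins with $m$ zeros. All later windows are repetitions. Hence, with probability tending to one, no alarm is ever raised.

Choose $\eta'$ so that $\eta'$-perturbations of the scenario still end in failure and have noise energy at most $I+\delta$. For large $n'$ and small balls, Lemma 1(a) shows that each period starts with $|x|\le\eta'$ with probability $1-o(1)$, uniformly. Such a period contains a failure with conditional probability at least $e^{-(I+2\delta)/\varepsilon}$. Conclude as in Step 3 of the proof of Theorem 1(b). ∎

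*Remark 2.* Since $0\le E_t(y|z)\le I$, we have

$$\max\{I,E_n(z|z)\}\le J\le I+E_n(z|z),$$

so $V/2\le W\le V$. The factor $1/2$ is attained. Take $x_{t+1}=z_t+w_t$, $y_t=v_t$, $c(x)=x$, and Gaussian noises of variance $\varepsilon$. Then $V=b^2/4$ and $W=b^2/8$. Here, to exponential order, the best window detector protects only the square root of the horizon protected by Algorithm 1.

### B. Checking the joint statistics of a few samples

Let $\mathcal H$ now also be closed under taking subsets. Call an attack *$\mathcal H$-stealthy* if $z_S$ has its nominal law for every $S\in\mathcal H$. The block test of [1] corresponds to subsets of $L$ consecutive times. The pairwise test corresponds to sets of at most two times.

**Assumption 2.** The nominal output is i.i.d. with density $p=\mu_\kappa$, for an energy function $\kappa$. The maps $f(\cdot,z,w)$ are uniform contractions in some norm.

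The systems of Section VI-B satisfy this. Define $V_{\mathcal H}$ as $V$, with $E_t(z|z)$ in (2) replaced by

$$N^{\mathcal H}_t=\max_{S\in\mathcal H,\ S\subseteq[1,t]}\ \sum_{s\in S}\kappa(z_s).$$

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) If $\tau<V_{\mathcal H}(b-)$, Algorithm 1 with the family $\mathcal H$ makes the probability of an undetected failure in $[1,T]$ tend to zero, uniformly over attacks. The probability of any failure in $[1,T]$ tends to zero uniformly over $\mathcal H$-stealthy attacks.*

*(b) If $\tau>V_{\mathcal H}(b)$, there are $\mathcal H$-stealthy attacks which cause a failure in $[1,T]$ with probability tending to one.*

*Proof.* (a) Follow the proof of Theorem 1(a). By contraction, Lemmas 1(b) and 2 hold with $\eta_0=\infty$, so the reports need only be bounded. In Step 2, select the quiet run using the true noise alone. Then (6) is unchanged.

Let $t$ be the smallest maximizer in the cost of the scenario. If $t\ge1$, then $N^{\mathcal H}_t>N^{\mathcal H}_{t-1}$, since $E_t$ is non-decreasing in $t$. So $N^{\mathcal H}_t$ is attained by a set with maximum $t$. Its term in (3) gives $N^{\mathcal H}_t\le\varepsilon\log\varphi_{r+t}+2\delta$. This replaces (5), and Step 3 is unchanged. The last claim follows from Proposition 1, as $\alpha$ is arbitrary.

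(b) Follow the proof of Theorem 1(b), with $N^*_t=N^{\mathcal H}_t$ evaluated at $z^*$ and without the conditions on $E^\xi_t(z|z)$. We need an $\mathcal H$-stealthy law $\mathbb Q$ satisfying (Q1) and (Q2). On one trial, expand

$$U_t:=\prod_{s\le t}u_s(z_s)\prod_{t<s\le n}p(z_s)=\sum_{S\subseteq[1,t]}\ \prod_{s\in S}(u_s-p)(z_s)\prod_{s\in[1,n]\setminus S}p(z_s).$$

Let $U^{\mathcal H}_t$ be the sum of the terms with $S\in\mathcal H$. Then $U_t-U^{\mathcal H}_t$ has zero marginal on every $S'\in\mathcal H$. Indeed, a set $S\notin\mathcal H$ contains some $s\notin S'$, and $u_s-p$ integrates to zero.

For small $\eta'$ and $\varepsilon$, we have $|u_s-p|\le p\,e^{(\kappa(z^*_s)+\delta/(2n))/\varepsilon}$. Hence

$$|U^{\mathcal H}_t|\le2^ne^{(N^*_t+\delta/2)/\varepsilon}\,p^{\otimes n}.$$

With $\beta_t=e^{-(N^*_t+\delta)/\varepsilon}$, it follows that for small $\varepsilon$

$$Q_n:=p^{\otimes n}+\sum_{t=1}^n\beta_t\,(U_t-U^{\mathcal H}_t)\ \ge\ \sum_{t=1}^n\beta_tU_t.$$

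So $Q_n$ is a probability density with nominal marginals on $\mathcal H$. Its marginal on the first $t$ samples is at least $\beta_t\prod_{s\le t}u_s$, which gives (Q2). Let $\mathbb Q$ consist of the nominal past followed by independent trials with density $Q_n$. Since $\mathcal H$ is closed under shifts and subsets, $\mathbb Q$ is $\mathcal H$-stealthy. ∎

By the law of large numbers, when $\mathcal H$ contains the blocks of length $L$, this attack passes with probability one the limiting test of [1] for that length.

## VIII. Numerical example

For the systems of Section VI-B, write each exponent as $b^2/(2\sigma^2)$, with $\sigma=\sigma_W$ for $W$ and $\sigma=\sigma_{\mathcal H}$ for $V_{\mathcal H}$. Let $\sigma_1^2=\sigma_0^2+\sum_j|h_j|^2$. Let $\|d\|_{\mathcal H}$ be the supremum of $\sum_jd_j^\top\check z_{n-j}$ subject to $\sum_{s\in S}|\check z_s|^2\le1$ for all $S\in\mathcal H$. The definition of $W$, and the inequalities of Remark 2 with $N_n^{\mathcal H}$ in place of $E_n(z|z)$, give

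$$\sigma_W=\sigma_1+\Big(\sum_j|d_j|^2\Big)^{1/2},\qquad\sigma_1^2+\|d\|_{\mathcal H}^2\le\sigma_{\mathcal H}^2\le(\sigma_1+\|d\|_{\mathcal H})^2.$$

If $\mathcal H$ consists of all sets of at most $k$ times, then $\|d\|_{\mathcal H}$ is the $k$-support norm [21] of $(|d_j|)_j$. Whenever the sets in $\mathcal H$ have at most $k$ elements, taking $|\check z_s|=k^{-1/2}$ shows that

$$\|d\|_{\mathcal H}\ge k^{-1/2}\sum_j|d_j|.$$

So tests on few samples leave the plant exposed to its $\ell^1$ gain, while (8) involves only $\ell^2$ gains.

Take the example of [1], with $A=0.98$, $C=1$, $Q=R=0.1$ and no control input, and let $c$ be the estimation error. Then $\sigma_0^2\approx0.159$ and $h_j=-d_j\approx0.3061\cdot0.98^j$. The minimum in (8) is attained at $\lambda_j=1/2$. The formulas give the following values.

| Method | $\sigma^2$ |
|---|---|
| Algorithm 1 (optimal) | $9.62$ |
| Best window detector | $9.78$ |
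| Joint statistics of $L=3$ consecutive samples, as in [1] | at least $80.6$ |
| Pairwise statistics at all lags | at least $119.6$ |

Long windows lose little in this example. The block and pairwise tests divide the exponent by more than eight and twelve, respectively.

## IX. Conclusion

We determined the small-noise exponent of the horizon over which a stable stochastic CPS can be protected from arbitrary causal sensor attacks. It is attained on one side by a running sum of likelihood ratios, and on the other by a perfectly stealthy attack. We also obtained the exponent of sliding-window alarms and, for contractive systems with white nominal output, that of tests on the joint statistics of a few samples. Systems with several attractors, trusted sensors or watermarks are not covered.
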